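# The Weakest Constraint Qualification for Zero Duality Gap in Semidefinite Programming and in Polynomial Convex Programming over Nice Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which feasible convex systems $G(x)\in K$ have zero duality gap for every real-valued convex cost, when $G$ is polynomial and $K$ is a nice cone, such as a polyhedral, second-order, or semidefinite cone. This happens if and only if the cone can be enlarged so that the feasible set becomes compact modulo a subspace without gaining dimension. For a matrix inequality, the enlargement amounts to keeping a principal submatrix in a suitable basis, and the only obstruction is the $2\times2$ pattern of Duffin's example. We also give a sharp bound on the size of the gap.

For linear matrix inequalities we then prove a complexity dichotomy. A linear cost with finite optimal value can lack a geometric multiplier in four ways. Of the fifteen resulting questions about a system, five reduce to semidefinite feasibility and ten are complete for the existential theory of the reals. In particular, deciding whether some cost has a duality gap is polynomial-time equivalent to semidefinite feasibility, whereas deciding whether some linear cost has a *finite* positive gap is $\exists\mathbb R$-complete.

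## 1. INTRODUCTION

We study the convex program

$$\begin{aligned}&\text{minimize}\quad f(x)\\&\text{subject to}\quad G(x)\in K,\end{aligned}\tag{P}$$

where $K\subset\Re^m$ is a closed convex cone and $G:\Re^n\to\Re^m$ is *$K$-concave*. This means that $\langle\mu,G(\cdot)\rangle$ is concave for every $\mu$ in the dual cone $K^*=\{\mu\mid\langle\mu,y\rangle\ge0,\ \forall\, y\in K\}$. By a *cost* we always mean a convex function $f:\Re^n\to\Re$. The feasible set $F=\{x\mid G(x)\in K\}$ is always assumed nonempty. Convex inequalities $g(x)\le0$ correspond to $G=-g$ and the nonnegative orthant. Matrix inequalities $G(x)\succeq0$ correspond to the semidefinite cone with the trace inner product. A prime denotes transposition.

The dual problem is

$$\begin{aligned}&\text{maximize}\quad q(\mu)=\inf_{x\in\Re^n}\big\{f(x)-\langle\mu,G(x)\rangle\big\}\\&\text{subject to}\quad\mu\in K^*.\end{aligned}\tag{D}$$

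The optimal values $f^*$ of (P) and $q^*$ of (D) satisfy $q^*\le f^*$. There is a *duality gap* if $q^*<f^*$, and this includes the case where $f^*$ is finite and $q^*=-\infty$. A *geometric multiplier* is a vector $\mu\in K^*$ with $q(\mu)=f^*$.

Bertsekas, Ozdaglar, and Tseng [BOT04] describe the sensitivity information that multipliers carry, both with and without a duality gap. They also unify the Slater condition and the case of affine constraints through pseudonormality, a condition on the constraints alone. Their work leads one to ask for the corresponding condition for the gap itself. Call the system $G(x)\in K$ *gap-free* if $q^*=f^*$ for every cost. Which systems are gap-free?

Three sufficient conditions are classical: the Slater condition, boundedness of $F$, and analyticity of the constraint functions in a system of scalar inequalities (see [Roc71], [BeK02], [Tse09]). They do not cover all cases. For $i=1,2$, consider the system

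$$\begin{pmatrix}0&x_1&x_i\\x_1&1&x_2\\x_i&x_2&x_3\end{pmatrix}\succeq0.\tag{1.1}$$

Both feasible sets are unbounded and have empty interior. For $i=2$, the cost $x_2$ has $f^*=0$ and $q^*=-\infty$. For $i=1$, the cost $x_1$ has no geometric multiplier, yet the system turns out to be gap-free. The explanation lies in the leading $2\times2$ block, which in both cases defines the plane $x_1=0$. This plane has the dimension of $F$ when $i=1$, and a larger dimension when $i=2$.

In this paper we show that such a dimension count decides the question. A cone $K$ is *nice* if $\Phi^*=K^*+\Phi^\perp$ for each of its faces $\Phi$. Polyhedral, second-order, semidefinite, and hyperbolicity cones are nice, as are their products (see [Pat17], [Lou21], [LRS24]). Our main result, Prop. 3.2, is the following.

> *Let $G$ be polynomial and let $K$ be nice. The system is gap-free if and only if, for some closed convex cone $\tilde K\supset K$, the set $\{x\mid G(x)\in\tilde K\}$ is the sum of a compact set and a subspace, and has the same dimension as $F$.*

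The Slater condition corresponds to $\tilde K=\Re^m$, and boundedness to $\tilde K=K$. Thus, for these systems, a combination of the two is the only way to exclude a gap for all costs. We identify a canonical choice of $\tilde K$, which also gives a sharp bound on the gap. The condition remains sufficient for analytic $G$, so it covers the third classical case as well. The equivalence fails for every cone that is not nice.

For linear matrix inequalities, the condition can be tested with polynomially many semidefinite feasibility problems. By contrast, several neighboring questions are $\exists\mathbb R$-complete, and hence NP-hard. These include whether some linear cost has a finite positive gap, and whether some linear cost with finite optimal value lacks a dual optimal solution. Prop. 4.1 gives the full dichotomy.

The closest earlier work is by Pataki. In [Pat17] he characterizes the linear systems over nice cones for which every linear cost with finite optimal value has a geometric multiplier. That property is strictly stronger than being gap-free, as (1.1) shows. In [Pat18] he characterizes positive gaps in semidefinite programs with two variables. Tunçel and Wolkowicz [TuW12] relate gaps to complementarity in the recession problems. For more general data, Champion [Cha04] and Jeyakumar and Li [JeL09] express the absence of gaps through continuity properties of relaxed feasible sets or of conjugate functions.

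Our tools include facial reduction ([BoW81], [DrW17]), relaxation by faces of the dual cone (as in [LMT21]), and Ramana's exact dual [Ram97]. To our knowledge, the dimension criterion and the complexity dichotomy are new.

Section 2 reduces questions about all costs to the distance of nearly feasible points from the affine hull of $F$. Section 3 proves the main result and specializes it to matrix inequalities. Section 4 treats complexity.

## 2. SENSITIVITY AND THE AFFINE HULL

In this section we assume the following.

**Assumption 2.1: (Nice Cone and Analytic Constraints)** The cone $K$ is nice, and $G$ is real analytic and $K$-concave.

Fix $\bar x\in F$, and write the affine hull of $F$ as $L=\bar x+V$, where $V$ is a subspace. The constraint violation

$$h(x)=\operatorname{dist}\big(G(x),K\big)=\max_{\mu\in K^*,\ \|\mu\|\le1}-\langle\mu,G(x)\rangle$$

is a convex function. For $\delta>0$, let

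$$F_\delta=\{x\mid h(x)\le\delta\},\qquad p(\delta)=\inf_{x\in F_\delta}f(x).$$

We will use two standard lemmas.

**Lemma 2.1:** We have $q^*=\lim_{\delta\downarrow0}p(\delta)$. If $f^*$ is finite, a geometric multiplier exists if and only if $f+th\ge f^*$ on $\Re^n$ for some $t\ge0$.

**Proof:** The minimax theorem with one compact set [Roc70, Cor. 37.3.2] gives

$$\inf_x\big\{f(x)+th(x)\big\}=\max_{\mu\in K^*,\ \|\mu\|\le t}q(\mu).$$

This proves the second assertion. It also shows that $q^*$ is the dual optimal value for minimizing $f$ subject to $h(x)\le0$. For a feasible convex program, the dual optimal value is the limit of the optimal values under relaxation of the inequalities by $\delta\downarrow0$ [BOT04, Lemma 3.1]. **Q.E.D.**

**Lemma 2.2:** Let $\psi:\Re^n\to\Re$ be convex, with $\psi\ge\beta$ on a nonempty convex set $C$. Then there is an affine function $a$ with $a\le\psi$ on $\Re^n$ and $a\ge\beta$ on $C$. If $C$ is an affine set, $a$ is constant on $C$.

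**Proof:** Separate the open convex set $\{(x,w)\mid w>\psi(x)\}$ from $C\times\{\beta\}$. Since $\psi$ is real-valued, the separating hyperplane is nonvertical, and it is the graph of the required function. An affine function that is bounded below on an affine set is constant there. **Q.E.D.**

The next proposition is a form of the multiplier rule of Borwein and Wolkowicz [BoW81]. We include a proof.

**Proposition 2.1: (Multiplier Rule)** Let Assumption 2.1 hold and let $f^*$ be finite. Then there exist $\mu\in K^*$ and $\lambda\in V^\perp$ such that

$$f(x)-\langle\mu,G(x)\rangle+\lambda'(x-\bar x)\ge f^*,\qquad\forall\ x\in\Re^n.\tag{2.1}$$

**Proof:** Let $\Phi$ be the smallest face of $K$ containing $G(F)$, and let $S$ be its span, so that $K\cap S=\Phi$. For $y\in S^\perp$, the analytic function $\langle y,G\rangle$ vanishes on $F$, and hence on $L$. Thus $G(L)\subset S$. By $K$-concavity, every convex combination of points $x^i\in L$ satisfies

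$$G\Big(\sum_i\alpha_ix^i\Big)-\sum_i\alpha_iG(x^i)\in K\cap S=\Phi.\tag{2.2}$$

By the minimality of $\Phi$, the convex hull of $G(F)$ meets $\operatorname{ri}(\Phi)$. Hence Eq. (2.2) yields a point $\hat x\in F$ with $G(\hat x)\in\operatorname{ri}(\Phi)$.

Consider the function

$$\pi(u)=\inf\{f(x)\mid x\in L,\ G(x)-u\in\Phi\},\qquad u\in S.$$

It is convex by Eq. (2.2), equals $f^*$ at $0$, and is at most $f(\hat x)$ near $0$. It therefore has a subgradient $\mu^0$ at $0$, so that

$$f(x)\ge f^*+\langle\mu^0,G(x)-y\rangle,\qquad\forall\ x\in L,\ y\in\Phi.$$

This implies $\mu^0\in\Phi^*$. Since $K$ is nice, some $\mu\in K^*$ differs from $\mu^0$ by an element of $S^\perp$. Taking $y=0$, we obtain $f-\langle\mu,G\rangle\ge f^*$ on $L$. Lemma 2.2 with $C=L$ now gives Eq. (2.1). **Q.E.D.**

In Eq. (2.1), only the term involving $\lambda$ can produce a gap. To measure its effect, we define

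$$\rho(\delta)=\sup_{x\in F_\delta}\operatorname{dist}(x,L),\qquad\rho^*=\lim_{\delta\downarrow0}\rho(\delta)\in[0,\infty].$$

We also fix an orthonormal basis $e_1,\ldots,e_k$ of $V^\perp$, and call the functions $\pm e_i'x$ the *test costs*.

**Proposition 2.2: (Sensitivity Bound and Test Costs)** Let Assumption 2.1 hold.

(a) If $f^*$ is finite and $(\mu,\lambda)$ is as in Prop. 2.1, then, with the convention $0\cdot\infty=0$,

$$f^*-p(\delta)\le\|\mu\|\delta+\|\lambda\|\rho(\delta),\qquad f^*-q^*\le\|\lambda\|\rho^*.\tag{2.3}$$

If $L\ne\Re^n$, then $\rho^*$ is the largest value of $f^*-q^*$ over the costs $c'x$ with $c\in V^\perp$ and $\|c\|=1$.

(b) In each row below, the property holds for all costs with finite $f^*$ if and only if it holds for the test costs, and if and only if the stated condition holds.

| Property | Condition |
|---|---|
| $q^*>-\infty$ | $\rho^*<\infty$ |
| $q^*=f^*$ | $\rho^*=0$ |
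| A geometric multiplier exists | $\rho(\delta)=O(\delta)$ as $\delta\downarrow0$ |

**Proof:** (a) On $F_\delta$ we have $\langle\mu,G\rangle\ge-\|\mu\|\delta$, so Eq. (2.3) follows from Eq. (2.1) and Lemma 2.1.

For $c\in V^\perp$, let $\sigma_\delta(c)=\sup_{x\in F_\delta}c'(\bar x-x)$. The cost $c'x$ is constant on $F$, so by Lemma 2.1 its gap is $\sigma(c)=\lim_{\delta\downarrow0}\sigma_\delta(c)$. If $L\ne\Re^n$, we have

$$\rho(\delta)=\sup_{c\in V^\perp,\ \|c\|=1}\sigma_\delta(c)\le\sum_{i=1}^k\max\big\{\sigma_\delta(e_i),\sigma_\delta(-e_i)\big\}.\tag{2.4}$$

If $\rho^*=\infty$, it follows that some test cost has an infinite gap. If $\rho^*<\infty$, the functions $\sigma_\delta$ are finite and convex for small $\delta$, so they converge to $\sigma$ uniformly on compact sets [Roc70, Th. 10.8]. Hence $\rho^*$ is the maximum of $\sigma$ over the unit sphere of $V^\perp$.

(b) If a property holds for the test costs, the corresponding condition follows from Eq. (2.4). For the third row, we use the bound $\sigma_\delta(\pm e_i)\le t\delta$ from Lemma 2.1. If $L=\Re^n$, all three conditions hold trivially.

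Conversely, the first two conditions imply their properties for all costs with finite $f^*$, by Eq. (2.3). Suppose that $\rho(\delta)\le C\delta$ for small $\delta$. By the convexity of $h$,

$$\bar x+s(F_\delta-\bar x)\subset F_{s\delta},\qquad0<s\le1.\tag{2.5}$$

It follows that $\operatorname{dist}(x,L)\le Ch(x)$ for all $x$. Then Eq. (2.1) gives $f+(\|\mu\|+C\|\lambda\|)h\ge f^*$, and Lemma 2.1 yields a geometric multiplier. **Q.E.D.**

For the costs $c'x$ in part (a), we may take $\mu=0$ and $\lambda=-c$. Thus the bound on the gap in Eq. (2.3) is attained.

## 3. ANCHORED CONSTRAINT SYSTEMS

We now compute $\rho^*$, for polynomial $G$, without passing to a limit. By a *cylinder* we mean the sum of a nonempty compact convex set and a subspace.

**Definition 3.1:** The system $G(x)\in K$ is *anchored* if there is a closed convex cone $\tilde K\supset K$ such that $\{x\mid G(x)\in\tilde K\}$ is a cylinder of the same dimension as $F$.

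To find $\tilde K$, we keep the consequences of the constraints whose slack stays bounded at nearly feasible points. Define

$$M=\{c\mid c'x\text{ is bounded on }F_1\},\qquad\Psi=\{\mu\in K^*\mid\langle\mu,G\rangle\text{ is bounded on }F_1\}.$$

The set $M$ is a subspace. For every $\mu\in K^*$, the function $\langle\mu,G\rangle$ is bounded below on $F_1$. So if a sum of two elements of $K^*$ belongs to $\Psi$, both elements do, and $\Psi$ is a face of $K^*$. We call

$$\hat F=\{x\mid G(x)\in\Psi^*\}\supset F$$

the *canonical relaxation*. The following lemma is where we need polynomial data.

**Lemma 3.1:** If a convex polynomial $P$ is bounded on $F_1$, then $P(x+d)=P(x)$ for all $x\in\Re^n$ and $d\in M^\perp$.

**Proof:** By Lemma 2.2, there is an affine function $a\le P$ that is bounded below on $F_1$. It is then bounded on $F_1$, so its gradient lies in $M$.

The convex polynomial $R=P-a$ is nonnegative. Along a direction of recession, it restricts to nonincreasing nonnegative polynomials in one variable, and these are constant. Hence the recession cone of $R$ equals its constancy space $E$, and its nonempty level sets are sums of a compact set and $E$. One of these level sets contains $F_1$, so $E^\perp\subset M$. Therefore both $a$ and $R$ are constant along $M^\perp$. **Q.E.D.**

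**Proposition 3.1: (Size of the Gap)** Let $K$ be nice, and let $G$ be polynomial and $K$-concave.

(a) The set $\hat F$ is a cylinder with lineality space $M^\perp$.

(b) For every $c\in M$, the dual optimal value for the cost $c'x$ is $\min_{x\in\hat F}c'x$.

(c) We have $\rho^*=\sup_{x\in\hat F}\operatorname{dist}(x,L)$. This quantity is finite if and only if $M^\perp\subset V$.

**Proof:** By Lemma 3.1, the function $\langle\mu,G\rangle$ is constant along $M^\perp$ for each $\mu\in\Psi$. Hence $\hat F=(\hat F\cap M)+M^\perp$.

Consider a cost $c'x$ with $c\in M$. By Lemma 2.1, $q^*\ge p(1)>-\infty$. If $\mu\in K^*$ and $q(\mu)>-\infty$, then

$$\langle\mu,G(x)\rangle\le c'x-q(\mu),\qquad\forall\ x.$$

The right-hand side is bounded on $F_1$, so $\mu\in\Psi$. The same inequality then gives $c'x\ge q(\mu)$ on $\hat F$. Therefore

$$-\infty<q^*\le\inf_{x\in\hat F}c'x.$$

Since this holds for all $c\in M$, the closed convex set $\hat F\cap M$ is bounded, which proves (a).

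By Lemma 2.1, there are points $x^j\in F_{1/j}$ with $c'x^j\to q^*$. Their projections $z^j$ on $M$ are bounded, by the definition of $M$. For $\mu\in\Psi$, they satisfy

$$\langle\mu,G(z^j)\rangle=\langle\mu,G(x^j)\rangle\ge-\|\mu\|/j.$$

Thus a cluster point $z$ of $\{z^j\}$ lies in $\hat F$ and satisfies $c'z=q^*$. This proves (b).

Part (c) is trivial if $L=\Re^n$, so assume that $L\ne\Re^n$. If $V^\perp\subset M$, part (b) shows that the gap for $c\in V^\perp$ is $\max_{x\in\hat F}c'(\bar x-x)$. Maximizing over unit vectors $c$ and using Prop. 2.2(a), we obtain the stated formula with a finite value. Otherwise, $c'x$ is unbounded on $F_1$ for some $c\in V^\perp$. By Eq. (2.5), it is unbounded on every $F_\delta$, so $\rho^*=\infty$. In this case $M^\perp\not\subset V$, so the supremum over $\hat F$ is also infinite. **Q.E.D.**

We can now prove our main result.

**Proposition 3.2: (Characterization of Gap-Free Systems)** Let $K$ be nice, and let $G$ be polynomial and $K$-concave. The following are equivalent:

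(i) The system is gap-free.

(ii) $\dim\hat F=\dim F$.

(iii) The system is anchored.

The implication (iii) $\Rightarrow$ (i) holds more generally under Assumption 2.1.

**Proof:** If (i) holds, then $\rho^*=0$ by Prop. 2.2. Hence $F\subset\hat F\subset L$ by Prop. 3.1(c), which gives (ii). If (ii) holds, then (iii) holds with $\tilde K=\Psi^*$, by Prop. 3.1(a).

Finally, let Assumption 2.1 and (iii) hold, and write $\tilde F=\{x\mid G(x)\in\tilde K\}$. Since $\tilde F$ contains $F$ and has the same dimension, it lies in $L$. Since $\tilde K^*\subset K^*$, the function $\tilde h(x)=\operatorname{dist}\big(G(x),\tilde K\big)$ is convex, and $\tilde h\le h$.

The zero set of $\tilde h$ is the cylinder $\tilde F$. Let $E$ be its lineality space. All nonempty level sets of $\tilde h$ then have recession cone $E$, and $\tilde h$ is constant along $E$. The sets $\{x\in E^\perp\mid\tilde h(x)\le\delta\}$ are compact and decrease to $\tilde F\cap E^\perp$ as $\delta\downarrow0$. Consequently,

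$$\rho(\delta)\le\sup_{\tilde h(x)\le\delta}\operatorname{dist}(x,\tilde F)\to0,$$

and (i) follows from Prop. 2.2. **Q.E.D.**

Note that every feasible system of analytic convex inequalities $g_j(x)\le0$ is anchored. Indeed, keep only those inequalities that hold as equations throughout $F$. The set they define contains $L$, by analyticity. It also agrees with $F$ near a feasible point at which the other inequalities are strict, so it equals $L$.

The proposition also has a consequence for sensitivity. If $K$ is in addition semialgebraic, then so is $\rho$, and $\rho^*=0$ implies $\rho(\delta)=O(\delta^\gamma)$ for some $\gamma\in(0,1]$. By Eq. (2.3), either some test cost has a gap, or $f^*-p(\delta)=O(\delta^\gamma)$ for every cost with finite $f^*$. The exponent does not depend on the cost, and the optimal value need not be attained.

### Matrix Inequalities

Let $K$ be the semidefinite cone. Each of its faces consists of the positive semidefinite matrices with range in a given subspace. For the face $\Psi$, this subspace is

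$$B=\{u\mid u'G(x)u\text{ is bounded on }F_1\}.$$

Thus $\hat F$ is the set of all $x$ for which the quadratic form $G(x)$ is nonnegative on $B$.

**Proposition 3.3: (Gap-Free Matrix Inequalities)** Let $G(x)\succeq0$ be a feasible matrix inequality, with $G$ polynomial and concave in the semidefinite order. The following are equivalent:

(i) The system is gap-free.

(ii) In some orthonormal basis, a principal submatrix of $G$, possibly empty, defines a cylinder of the same dimension as $F$.

(iii) If $u\in B$ and $u'G(x)u=0$ for all $x\in\hat F$, then $G(x)u=0$ for all $x\in\hat F$.

**Proof:** Condition (ii) implies that the system is anchored, and (i) implies (ii) for the submatrix corresponding to $B$. Thus (i) and (ii) are equivalent, by Prop. 3.2.

Assume (i), and let $u$ satisfy the hypothesis of (iii). On $F$, the relations $G(x)\succeq0$ and $u'G(x)u=0$ give $G(x)u=0$. This polynomial identity extends to $L$, which contains $\hat F$.

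Assume (iii). Let $\hat L$ be the affine hull of $\hat F$, and let

$$N=\{u\in B\mid u'G(x)u=0,\ \forall\, x\in\hat F\}.$$

This is a subspace, and by (iii), $G(x)$ annihilates it for all $x\in\hat L$.

We claim that $G(x)$ is positive definite on $N^\perp$ for some $x\in\hat L$. If not, separation from the positive definite cone gives a nonzero $\mu\succeq0$, with range in $N^\perp$, such that $\langle\mu,G\rangle\le0$ on $\hat L$. By Lemma 2.2, $\langle\mu,G\rangle$ has an affine majorant that is constant on $\hat L$. Since $\hat L+M^\perp=\hat L$, the gradient of this majorant lies in $M$. Hence $\mu\in\Psi$, so the range of $\mu$ lies in $B$ and $\langle\mu,G\rangle=0$ on $\hat F$. It follows that the range of $\mu$ lies in $N$, a contradiction.

All points of $\hat L$ near the point given by the claim are feasible. Thus $\dim F=\dim\hat F$, and (i) follows from Prop. 3.2. **Q.E.D.**

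Suppose that (iii) fails for a vector $u$ at a point $\tilde x\in\hat F$. Then $\tilde u=G(\tilde x)u$ is nonzero and orthogonal to $B$. On $\hat F$, the matrix of $G$ with respect to the pair $(\tilde u,u)$ has the form

$$\begin{pmatrix}w&z\\z&0\end{pmatrix},\tag{3.1}$$

where the entry $z$ does not vanish identically on $\hat F$, and the entry $w$ is unbounded on $F_1$. This is the matrix version of Duffin's example (see [BOT04, Section 2]). Every matrix inequality of this kind that admits a gap therefore contains that example, in the sense just described.

When $G(x)=A_0+A(x)$ with $A$ linear, the face $\Psi$ depends only on $A$:

$$\Psi=\{\mu\succeq0\mid A^*(\mu+\tilde\mu)=0\text{ for some }\tilde\mu\succeq0\}.\tag{3.2}$$

Indeed, if $\mu\in\Psi$, then $-A^*\mu\in M$. By Prop. 3.1(b), this cost has a finite dual optimal value, so it equals $A^*\tilde\mu$ for some $\tilde\mu\succeq0$. Conversely, if $A^*(\mu+\tilde\mu)=0$, then $\mu+\tilde\mu$ belongs to the face $\Psi$, and so does $\mu$. Thus $B$ is the range of a positive semidefinite matrix of maximum rank in the nullspace of $A^*$.

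In this linear case, the result can also be read in terms of right-hand sides. The primal function

$$c\mapsto\inf\{\langle A_0,\mu\rangle\mid A^*\mu=c,\ \mu\succeq0\}$$

of the standard-form problem has the support function of $-F$ as its closure. Hence it is closed if and only if the system $A_0+A(x)\succeq0$ is anchored.

### The Role of the Assumptions

The next two examples show that Prop. 3.2 needs both of its hypotheses.

**Example 3.1**

Let $K$ be any cone that is not nice. Choose a face $\Phi$ and a vector $\mu^0\in\Phi^*$ outside $K^*+\Phi^\perp$. Let $G$ be a linear isomorphism from $\Re^n$ onto the span of $\Phi$. Then $F$ has nonempty interior, so the system is anchored. The cost $\langle\mu^0,G(x)\rangle$ has $f^*=0$. However, $q(\mu)>-\infty$ would require $\mu^0-\mu\in\Phi^\perp$, so $q^*=-\infty$. Thus the nice cones are exactly those for which Prop. 3.2 holds.

**Example 3.2**

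Consider the analytic system

$$\begin{pmatrix}x_1&x_2\\x_2&0\end{pmatrix}\succeq0,\qquad1-x_1-e^{-x_3}\ge0.$$

Here $L=\{x\mid x_2=0\}$, and $x_2^2\le\delta(1+2\delta)$ on $F_\delta$. The system is therefore gap-free, by Prop. 2.2.

It is not anchored. Suppose that $\tilde K\supset K$ defines a cylinder. This cylinder contains the nonnegative $x_3$-axis, and hence the whole axis, so $\tilde K$ contains the pair $(0,-1)$. The cylinder then contains the nonnegative $x_1$-axis, and hence that whole axis, so $\tilde K$ contains $\big(\operatorname{diag}(-1,0),0\big)$. Every matrix of the form (3.1) is a limit of sums of positive semidefinite matrices and nonnegative multiples of $\operatorname{diag}(-1,0)$. Since $\tilde K$ is closed, the cylinder is all of $\Re^3$.

## 4. THE COMPLEXITY OF CONSTRAINT QUALIFICATIONS

In this section, except in Prop. 4.2(b), the system is a linear matrix inequality $A_0+A(x)\succeq0$ with rational data and $A_0\succeq0$. We take $\bar x=0$. For a cost $c'x$ with $c\in\Re^n$, the dual problem is to maximize $-\langle A_0,\mu\rangle$ over the *dual feasible set* $\{\mu\succeq0\mid A^*\mu=c\}$.

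A linear cost with finite $f^*$ and no geometric multiplier has exactly one of four types:

1. $q^*=f^*$, and there is no dual optimal solution.
2. $-\infty<q^*<f^*$, and there is a dual optimal solution.
3. $-\infty<q^*<f^*$, and there is no dual optimal solution.
4. $q^*=-\infty$.

These are the cases distinguished by the theory of [BOT04]. Type 2 is the setting of its informative dual optimal solutions in the presence of a gap, and types 1 and 3 are the setting of its degenerate dual Fritz John multipliers.

For a nonempty set $\Sigma\subset\{1,2,3,4\}$, let $\mathrm{TYPE}(\Sigma)$ be the problem of deciding whether a given system has a linear cost whose type lies in $\Sigma$. Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the real solvability of systems of polynomial equations and inequalities. It contains NP.

**Proposition 4.1: (Complexity Dichotomy)**

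(a) If $\Sigma=\{4\}$ or $\Sigma\supset\{2,4\}$, then $\mathrm{TYPE}(\Sigma)$ is decidable in polynomial time with an oracle for semidefinite feasibility. If in addition $1\notin\Sigma$, then semidefinite infeasibility reduces in polynomial time to $\mathrm{TYPE}(\Sigma)$.

(b) For each of the other ten sets $\Sigma$, $\mathrm{TYPE}(\Sigma)$ is $\exists\mathbb R$-complete.

The proof uses two published results. By a *description* of a set, we mean a representation of it as a projection of the solution set of a linear matrix inequality.

*Ramana's theorem* [Ram97]. From a description of a nonempty set $S$, one can construct in polynomial time a description of $\{(c,\beta)\mid c'x\ge\beta,\ \forall\, x\in S\}$. The new coefficients are affine functions of the old ones, and the construction is valid for real data.

*Mnëv's theorem* [Mne88] (see also [Mat14]). It is $\exists\mathbb R$-complete to decide whether there are points in the plane whose triples have prescribed nonzero orientations.

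We also need the following lemma.

**Lemma 4.1:** A system that has a cost of type 3 also has a cost of type 2.

**Proof:** Let $c$ have type 3. Let $\Psi_c=\{PZP'\mid Z\succeq0\}$, with $P$ of full column rank, be the smallest face of the semidefinite cone containing its dual feasible set. Choose a dual feasible $\mu^0\in\operatorname{ri}(\Psi_c)$.

The system $P'G(x)P\succeq0$ has a feasible set $F'\supset F$. Its dual problem is the original one, written in the variable $Z$, and is strictly feasible. Hence $\inf_{x\in F'}c'x=q^*$. Applying Prop. 2.1 to this system, we obtain $\mu\in\Psi_c$ and $\lambda$ such that $\lambda'x=0$ on $F'$ and

$$(c+\lambda)'x-\langle\mu,G(x)\rangle\ge q^*,\qquad\forall\ x.$$

Thus $\tilde c=c+\lambda$ has primal optimal value $f^*$, and $\mu$ is dual feasible for $\tilde c$ with value at least $q^*$.

Let $\tilde\mu$ be any dual feasible matrix for $\tilde c$. For small $\epsilon>0$, we have $\mu^0-\epsilon\mu\succeq0$. The matrix $(\mu^0-\epsilon\mu)+\epsilon\tilde\mu$ is then dual feasible for $c$, so it lies in the face $\Psi_c$. Hence $\tilde\mu\in\Psi_c$. By weak duality for the reduced system, the value of $\tilde\mu$ is at most $\inf_{x\in F'}\tilde c'x=q^*$. Therefore $\mu$ is dual optimal for $\tilde c$, and $\tilde c$ has type 2. **Q.E.D.**

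**Proof of Prop. 4.1(a):** We first show that the oracle computes the dimension of a nonempty set with a description $S=\{x\mid C_0+C(x,y)\succeq0\text{ for some }y\}$, where $C$ is linear. The span of $S-S$ has the description

$$\{x-\tilde x\mid tC_0+C(x,y)\succeq0,\ \ tC_0+C(\tilde x,\tilde y)\succeq0,\ \ t\ge1\}.$$

The dimension of this subspace is the number of indices $i$ for which it contains a vector $d$ with $d_1=\cdots=d_{i-1}=0$ and $d_i=1$. Each index requires one call to the oracle.

By Eq. (3.2) and Ramana's theorem, we can construct descriptions of $\Psi^*$ and of $\hat F$. We can also describe the lineality space $M^\perp=\{d\mid\pm A(d)\in\Psi^*\}$ of $\hat F$. In view of Lemma 4.1, three questions remain, and Props. 2.2, 3.1, and 3.2 turn each into a comparison of dimensions:

- Some cost has type 4 if and only if $\dim(F+M^\perp)>\dim F$.
- Some cost has type 2, 3, or 4 if and only if $\dim\hat F>\dim F$.
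- Some cost has one of the four types if and only if $\dim W<n-\dim F$. Here $W=D\cap(-D)$, with $D=\{A^*\mu\mid\mu\succeq0,\ \langle A_0,\mu\rangle=0\}$.

For the last item, note that $W$ is the subspace of all $c\in V^\perp$ such that both $c'x$ and $-c'x$ have geometric multipliers.

For the converse reduction, given an inequality $C_0+C(x)\succeq0$, form the system

$$tC_0+C(x)\succeq0,\qquad0\le t\le1,\qquad-1\le x_i\le1,\qquad\begin{pmatrix}w&z\\z&t\end{pmatrix}\succeq0.$$

If the given inequality is feasible, then $t>0$ at some feasible point. Dropping the last block yields a cylinder of the same dimension, so the system is gap-free. If the given inequality is infeasible, then $t=z=0$ on $F$. The points $(x,t,w,z)=(0,0,z^2/\delta,z)$ lie in $F_\delta$ for every $z$, so $\rho^*=\infty$ and some cost has type 4. **Q.E.D.**

**Proof of Prop. 4.1(b):** *Membership in $\exists\mathbb R$.* An inequality $C_0+C(x)\succeq0$ is infeasible if and only if $t\le0$ on the nonempty set $\{(t,x)\mid tC_0+C(x)\succeq0,\ t\ge0\}$. By Ramana's theorem, both emptiness and nonemptiness of a described set are therefore expressed by existential formulas of polynomial size in its real coefficients.

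The same holds for the statement $\inf_{x\in S}c'x=\beta$. It says that $S$ is nonempty, that $\beta$ is a lower bound, and that the set of lower bounds $\tilde\beta>\beta$ is empty. The strict inequality is described by a positive semidefinite $2\times2$ matrix with diagonal entries $\tilde\beta-\beta$ and a free variable, and off-diagonal entries 1. After quantifying existentially over $c$ and the finite optimal values, each type is a conjunction of such statements and a comparison of the optimal values.

*A hard problem.* The orientation of three points is the sign of a quadratic form in their coordinates. By Mnëv's theorem, it is thus $\exists\mathbb R$-hard to decide, for rational symmetric matrices $H_j$, whether some $v$ satisfies $v'H_jv>0$ for all $j$. Scale the matrices so that each $Q_j=I-H_j$ is positive definite, and define the norm

$$\nu(v)=\max_j\,(v'Q_jv)^{1/2}.$$

In a *yes-instance*, there is a vector $u$ with $\|u\|=1$ and $\nu(u)<1$. In a *no-instance*, $\|v\|\le\nu(v)$ for all $v$. This is a containment problem of the kind studied in [KTT13]. We write norm inequalities as matrix blocks by means of

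$$(v'Qv)^{1/2}\le w\iff\begin{pmatrix}w&v'\\v&wQ^{-1}\end{pmatrix}\succeq0.$$

Our systems have variables $x=(v,w,z)$. They consist of strictly feasible blocks that define a set $C$, together with the requirement that the matrix (3.1) be positive semidefinite. A multiplier of this last block pairs with it to give $\epsilon w+\eta z$, where $(\epsilon,\eta)$ ranges over

$$\Gamma=\{(\epsilon,\eta)\mid\epsilon>0\}\cup\{(0,0)\}.$$

By the Slater condition for the other blocks, the dual problem is equivalent, in both value and attainment, to maximizing

$$\theta(\epsilon,\eta)=\inf_{x\in C}\{c'x-\epsilon w-\eta z\}$$

over $\Gamma$. For a cost $c'x=a'v+\alpha w+\beta z$, we write $\kappa=\alpha+\min_{\nu(v)\le1}a'v$.

*Case 1: $2\in\Sigma$ and $4\notin\Sigma$.* Let

$$C=\{x\mid\nu(v)\le w,\ \ z\ge0,\ \ \|v\|\le w+z,\ \ \|v\|\le w+1\}.$$

In a no-instance, the last two inequalities are redundant. The value $f^*$ is finite if and only if $\kappa\ge0$, and it is then 0. If $\kappa>0$, we have $\theta(\kappa,\beta)=0$, so a geometric multiplier exists. If $\kappa=0$, then $\theta=-\infty$ for $\epsilon>0$, while $\theta(0,0)$ is either 0 or $-\infty$. Thus only type 4 can occur.

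In a yes-instance, consider the cost $w-u'v$. Since $z=0$ on $F$, we have $f^*=0$. The points $(tu,t,0)$ with $t\ge0$ show that $\theta=-\infty$ for $\epsilon>0$. On $C$ the cost is at least $-1$, and this value is attained at $\big((t+1)u,t,1\big)$ for large $t$. Hence $q^*=\theta(0,0)=-1$, and the cost has type 2.

*Case 2: $2\notin\Sigma$, and $\Sigma$ contains 1 or 3.* Let

$$C=\{x\mid\nu(v)\le w,\ \ -1\le z\le1,\ \ \|v\|\le w+1\}.$$

In a no-instance, the last inequality is redundant, and again $f^*$ is finite if and only if $\kappa\ge0$. If $\kappa>0$, a geometric multiplier exists as before. If $\kappa=0$, the dual optimal value is $\theta(0,0)=-|\beta|$. Thus every linear cost with finite $f^*$ has a dual optimal solution.

In a yes-instance, choose $\alpha$ with $1<\alpha<1/\nu(u)$, and consider the cost $\alpha w-u'v+z$. Then $\theta(\epsilon,\eta)=\phi(\epsilon)-|1-\eta|$ and $f^*=\phi(0)$, where

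$$\phi(\epsilon)=\inf\{(\alpha-\epsilon)w-u'v\mid\nu(v)\le w,\ \|v\|\le w+1\}.$$

The expression being minimized is at least $(\alpha-\epsilon-1)w-1$. Hence the concave function $\phi$ is finite near 0, and therefore continuous at 0, which gives $q^*=f^*$. The same bound shows that the infimum defining $\phi(0)$ is attained.

The point $(v,w)=\big(u,\nu(u)\big)$ shows that $\phi(0)<0$, so a minimizer has $w>0$. Consequently $\phi(\epsilon)<\phi(0)$ for all $\epsilon>0$. Since also $\theta(0,0)=\phi(0)-1$, the cost has type 1. The cost $z$ has type 2, because $f^*=0$, $\theta(0,0)=-1$, and $\theta=-\infty$ for $\epsilon>0$.

Now take two copies of this system in disjoint variables. Optimal values add, and a dual optimal solution exists if and only if one exists for each copy. In a no-instance, only type 2 can occur. In a yes-instance, the cost of type 1 on the first copy gives type 1, and adding the cost $z$ on the second copy gives type 3.

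The two cases cover all ten sets $\Sigma$. **Q.E.D.**

Part (a) does not give a polynomial-time algorithm unless semidefinite feasibility has one. However, both semidefinite feasibility and its complement lie in $\exists\mathbb R$. A test like those of part (a) for any problem of part (b) would therefore imply that $\exists\mathbb R$ is closed under complementation.

We close with two further consequences of the same construction. The first concerns primal optimal solutions. The second shows that the tests of part (a) cannot be expected to extend to general convex inequalities.

**Proposition 4.2: (Attainment and General Convex Inequalities)**

(a) It is $\exists\mathbb R$-complete to decide whether a strictly feasible linear matrix inequality has a linear cost whose optimal value is finite and not attained.

(b) For feasible systems of convex inequalities built from rational affine functions, ellipsoidal norms, sums, and positive parts, it is $\exists\mathbb R$-hard to distinguish the following cases: some linear cost has finite $f^*$ and $q^*=-\infty$; or every cost with finite $f^*$ has a geometric multiplier.

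**Proof:** Let $\nu$ and $u$ be as in the preceding proof.

(a) Membership in $\exists\mathbb R$ follows as before. Consider the strictly feasible system

$$\nu(v)\le w,\qquad\|(v,1)\|\le w+1.$$

In a no-instance, the second inequality is redundant. The feasible set is then a cone, and every finite linear infimum is attained at 0. In a yes-instance, the cost $w-u'v$ exceeds $-1$ on $F$. It tends to $-1$ along the points $\big(tu,\sqrt{t^2+1}-1\big)$, which are feasible for large $t$.

(b) Consider the convex inequalities

$$(v'Q_jv)^{1/2}-w\le0\quad\text{for all }j,\qquad g_0(v,w)=\big\|\big(w,(\|v\|-w)^+\big)\big\|-w\le0.$$

The last one is equivalent to $\|v\|\le w$. In a no-instance, it is redundant and the others satisfy the Slater condition, so every cost with finite $f^*$ has a geometric multiplier.

In a yes-instance, the cost $w-u'v$ has $f^*=0$. For any $R>0$, the points $\big((t+R)u,t\big)$ have cost $-R$ and satisfy the first group of inequalities for large $t$. At these points $g_0=\sqrt{t^2+R^2}-t$, which tends to 0 as $t\to\infty$. Hence $q^*=-\infty$. **Q.E.D.**
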